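# Finite Path Length of Iterative Coordinate Descent for High-Dimensional Nonconvex Penalized Quantile Regression

Claude

*Autonomous unpublished manuscript*

We study the QICD algorithm of Peng and Wang (2015) for nonconvex penalized quantile regression. Its existing theory says that cluster points, if there are any, are stationary under a regularity condition. We prove that the whole sequence of iterates converges and has finite length. This holds for all data, all initial values, all update orders and all nondecreasing concave penalties with finite slope at zero. The length bound is explicit and is attained. For SCAD and MCP, the length remains finite when the coordinate axes are replaced by any finite set of directions. This allows the regularity condition to be removed: with occasional sweeps in data-dependent coordinates, the algorithm reaches an exact stationary point after finitely many iterations, for almost every response vector. An example in which QICD carries out Euclid's algorithm shows that neither stationarity nor a rate of convergence can be guaranteed for the unmodified algorithm.

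**Key Words:** Coordinate descent; Finite termination; High-dimensional data; MCP; Quantile regression; SCAD.

## 1. INTRODUCTION

Suppose that responses $Y_i$ and covariates $\mathbf{x}_i=(x_{i0},\ldots,x_{ip})^T$, with $x_{i0}=1$, are observed for $i=1,\ldots,n$, where $p$ may be much larger than $n$. Quantile regression with the SCAD (Fan and Li 2001) or MCP (Zhang 2010) penalty fits a sparse linear model to a chosen conditional quantile. Its statistical theory was developed by Wang, Wu, and Li (2012). To compute the estimator, Peng and Wang (2015) proposed QICD, which linearizes the penalty and updates one coefficient at a time by a weighted median.

Their Theorem 1 states that cluster points of QICD are stationary, provided the linearized objective is regular, in the sense of Tseng (2001), at the relevant cluster points. This leaves several questions open. With a bounded penalty and $p>n$, level sets can be unbounded, so it is not clear that a cluster point exists. If one exists, it is not clear that it is unique, or when the algorithm stops. Moreover, regularity is not automatic, because coordinate descent can stall on a nonsmooth loss (Warga 1963; Li and Arce 2004).

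Much of the later work smooths the loss (Yi and Huang 2017; Tan, Wang, and Zhou 2022) or uses splitting methods (Gu et al. 2018; Wu, Wallin, and Ionita-Laza 2026), and so concerns different iterates. For exact weighted median updates, the most recent analysis we know is that of Naik and Kundu (2026). They treat unpenalized median regression and obtain optimality of cluster points under regularity and a compact level set, which excludes $p>n$. The general finite length theory of Attouch, Bolte, and Svaiter (2013) does not apply to QICD, since its hypotheses force the limit to be critical.

The closest result in form is due to Voráček and Werner (2024). For a version of coordinate descent on a convex piecewise affine function, they construct an energy that falls in proportion to each step. Assuming that this energy stays bounded, they deduce convergence and an $O(1/\varepsilon)$ stopping time. We use the same principle with a different energy, for a nonconvex objective and without a boundedness assumption.

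This article has three results.

1. The path of QICD has finite length, with an explicit bound (Theorem 1). Regularity, compactness, differentiability of the penalty and cyclic order are not needed for convergence.
2. For a class of penalties containing SCAD and MCP, the length is finite for every finite set of search directions. Suitable extra directions then give stationarity without regularity for all data, and finite termination for almost all responses (Theorem 2).
3. The constant in Theorem 1 and the order of the resulting stopping time are optimal, and the distance to the limit obeys no general rate (Theorem 3).

Section 2 fixes the model and Section 3 specifies the algorithm. Section 4 contains the convergence theory, and Section 5 gives the example that shows its sharpness. Proofs are collected in the appendices.

## 2. NONCONVEX PENALIZED QUANTILE REGRESSION

Fix $0<\tau<1$ and let $\rho_\tau(u)=u\{\tau-I(u<0)\}$. The objective function is

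$$Q(\boldsymbol\beta)=L(\boldsymbol\beta)+\sum_{j=1}^p p_\lambda(|\beta_j|),\qquad L(\boldsymbol\beta)=n^{-1}\sum_{i=1}^n\rho_\tau(Y_i-\mathbf x_i^T\boldsymbol\beta).\tag{1}$$

We discard any zero column of the design matrix $\mathbf X$. Throughout, $p_\lambda'$ denotes the right derivative. We use two conditions on the penalty.

**(C1)** $p_\lambda$ is continuous, nondecreasing and concave on $[0,\infty)$, with $p_\lambda(0)=0$ and $p'_\lambda(0)<\infty$.

**(C2)** Condition (C1) holds, and $[0,\infty)$ is a finite union of closed intervals on each of which $p'_\lambda$ is either constant or bi-Lipschitz.

Condition (C1) covers all penalties allowed by Peng and Wang (2015), and also penalties with corners such as the capped $L_1$ penalty. The Lasso, SCAD and MCP satisfy (C2), because their derivatives are continuous and piecewise linear.

## 3. THE QICD ALGORITHM

### 3.1 THE MAJORIZATION MINIMIZATION STEP

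For $\mathbf w\in[0,\infty)^p$ and $\boldsymbol\alpha\in\mathbf R^{p+1}$, put

$$F_{\mathbf w}(\boldsymbol\beta)=L(\boldsymbol\beta)+\sum_{j=1}^p w_j|\beta_j|,\qquad \mathbf w(\boldsymbol\alpha)=\big(p'_\lambda(|\alpha_1|),\ldots,p'_\lambda(|\alpha_p|)\big).$$

Up to a constant, $F_{\mathbf w(\boldsymbol\alpha)}$ is the local linear approximation of Zou and Li (2008). Concavity gives

$$Q(\boldsymbol\beta)-Q(\boldsymbol\alpha)\le F_{\mathbf w(\boldsymbol\alpha)}(\boldsymbol\beta)-F_{\mathbf w(\boldsymbol\alpha)}(\boldsymbol\alpha).\tag{2}$$

If $p'_\lambda$ is continuous, then $Q$ and the convex function $F_{\mathbf w(\boldsymbol\alpha)}$ have the same directional derivatives at $\boldsymbol\alpha$. In that case

$$\boldsymbol\alpha\text{ is a stationary point of }Q\iff\boldsymbol\alpha\text{ minimizes }F_{\mathbf w(\boldsymbol\alpha)}.\tag{3}$$

### 3.2 THE COORDINATE DESCENT STEP

Let $\mathcal D$ be a finite set of nonzero directions. Iteration $k$ starts from $\boldsymbol\beta^{(k)}$, freezes $\mathbf w^{(k)}=\mathbf w(\boldsymbol\beta^{(k)})$, and makes a finite or infinite sequence of updates

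$$\boldsymbol\beta\leftarrow\boldsymbol\beta+t\mathbf d,\qquad \mathbf d\in\mathcal D,\quad t\in\arg\min_{s\in\mathbf R}F_{\mathbf w^{(k)}}(\boldsymbol\beta+s\mathbf d).\tag{4}$$

The last point, or the limit, is $\boldsymbol\beta^{(k+1)}$. QICD is the case where $\mathcal D$ consists of the unit vectors $\mathbf e_0,\ldots,\mathbf e_p$, and a *sweep* updates these in turn. We allow the order and the number of updates to be arbitrary and to depend on the past. The *length* of a run is the sum of $\|t\mathbf d\|_1$ over all updates of all iterations.

The minimizers in (4) form a nonempty closed interval. Unless stated otherwise, we take the one of smallest absolute value. Peng and Wang (2015) do not specify a rule. Their proof invokes Tseng's hemivariate condition, under which there are no ties and all rules agree.

With our rule, $F_{\mathbf w^{(k)}}$ decreases strictly throughout every move. Its slopes along $\mathcal D$ take finitely many values, and it is nonnegative. Hence each single iteration has finite length, and $\boldsymbol\beta^{(k+1)}$ is well defined. The difficulty lies across iterations, where the changing weights can bring these slopes arbitrarily close to zero.

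### 3.3 CHOICE OF ADDITIONAL DIRECTIONS

The kinks of $F_{\mathbf w}$ lie in the zero sets of the affine forms

$$\ell_i(\boldsymbol\beta)=Y_i-\mathbf x_i^T\boldsymbol\beta\quad(1\le i\le n),\qquad \ell_{n+j}(\boldsymbol\beta)=\beta_j\quad(1\le j\le p).$$

Their gradients $\mathbf a_1,\ldots,\mathbf a_{n+p}$ span $\mathbf R^{p+1}$, since $x_{i0}=1$. Any $p+1$ forms with independent gradients can serve as a coordinate system. We call the coordinate directions of these finitely many systems *edge directions*. At most $n$ forms vary along an edge direction, so (4) is again a weighted quantile problem with at most $n$ points.

A *sorted sweep* consists of the following steps.

1. Sort the forms by increasing $|\ell_i|$ at the current point, breaking ties arbitrarily.
2. Go through the list, keeping each form whose gradient is independent of those already kept.
3. Use the $p+1$ kept forms as coordinates, and update each of them once by (4).

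This adapts the rule by which the convex simplex method chooses its basis (Zangwill 1967). Weighted median searches along edges are classical in median regression (Barrodale and Roberts 1973; Li and Arce 2004).

We call the data *nondegenerate* if, at every $\boldsymbol\beta$, the vanishing forms have independent gradients. For every design, this holds for all $\mathbf Y$ outside a finite union of hyperplanes. To see this, fix a nontrivial relation $\sum c_i\mathbf a_i=\mathbf 0$ for each dependent set of forms. Some $c_i$ with $i\le n$ is nonzero, and the forms in the set can vanish together only if $\sum_{i\le n}c_iY_i=0$.

## 4. CONVERGENCE THEORY

The slopes of $L$ along the $j$th axis belong to the finite symmetric set

$$S_j=\Big\{\pm n^{-1}\sum_{i=1}^n x_{ij}(\tau-\delta_i):\boldsymbol\delta\in\{0,1\}^n\Big\},\qquad 0\le j\le p.$$

Let $\gamma>0$ be the smallest distance between two distinct elements of the same $S_j$. It depends only on $\mathbf X$ and $\tau$. Lemma 1 says that the weights can be rounded so that no nonzero slope is small, without changing any coordinate update.

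**Lemma 1.** There are nondecreasing maps $R_j:[0,\infty)\to[0,\infty)$, with $R_j(w)\le w+\gamma/2$, that have the following property. Given $\mathbf w$, let $\tilde w_j=R_j(w_j)$. On every line parallel to a coordinate axis, $F_{\mathbf w}$ and $F_{\tilde{\mathbf w}}$ have the same set $\mathcal I$ of minimizers, and

$$F_{\tilde{\mathbf w}}(\boldsymbol\beta)-F_{\tilde{\mathbf w}}(\boldsymbol\beta')\ge\tfrac\gamma2\operatorname{dist}(\boldsymbol\beta,\mathcal I)$$

for all $\boldsymbol\beta$ on the line and all $\boldsymbol\beta'\in\mathcal I$.

Integrating the rounded weights produces a second penalty that generates the same iterates. The objective with that penalty is our energy.

**Theorem 1.** (Convergence of QICD) Assume (C1). Consider QICD with any data, any initial value, any update order and any number of updates per iteration.

1. The length of the run is at most
$$B=\frac{2}{\gamma}\,Q(\boldsymbol\beta^{(0)})+\sum_{j=1}^p|\beta_j^{(0)}|.\tag{5}$$
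In particular, the iterates, including those within iterations, converge to a single point $\boldsymbol\beta^*$.
2. Suppose that $p'_\lambda$ is continuous and that every coordinate is updated in infinitely many iterations. Then $\boldsymbol\beta^*$ is a coordinate-wise minimum point of $F_{\mathbf w(\boldsymbol\beta^*)}$. It is a stationary point of $Q$ if and only if $F_{\mathbf w(\boldsymbol\beta^*)}$ is regular at $\boldsymbol\beta^*$.
3. Suppose instead that (4) always takes the smallest minimizer (the lower weighted median), with finitely many updates per iteration. If $\{\boldsymbol\beta^{(k)}\}$ has a cluster point, then the length is finite and part 2 still holds.

Parts 1 and 2 contain the theorem of Peng and Wang (2015). The cluster point in part 3 is needed. Take $\tau=1/2$, $\mathbf x_1=\mathbf x_2=(1,-1)^T$ and $\mathbf Y=(1,-1)^T$, and start with $\beta_1$ so negative that its SCAD weight is zero. The lower median updates are $\beta_0\leftarrow\beta_1-1$ and $\beta_1\leftarrow\beta_0-1$, which diverge.

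**Corollary 1.** Assume (C1). End each iteration of QICD at its first sweep with $L_1$ displacement below $\varepsilon$. End the run at the first iteration with $L_1$ displacement below $\varepsilon$. Then the total number of sweeps is at most $2B/\varepsilon+1$. If the $x_{ij}$ are integers, $b\tau$ is an integer for a positive integer $b$, and $\boldsymbol\beta^{(0)}=\mathbf 0$, then

$$B\le 2b\sum_{i=1}^n\rho_\tau(Y_i).$$

For integer covariates, such as genotypes, the bound is therefore free of $p$, of $\lambda$ and of the shape of the penalty.

Along a general direction, a slope involves several weights at once, and rounding them separately can change its sign. We use the following lemma instead.

**Lemma 2.** Let $h(\mathbf z)=\sum_{j=1}^m h_j(z_j)$, where each $h_j$ is convex and differentiable with bounded derivative. Suppose that, for each $j$, $\mathbf R$ is a finite union of closed intervals on each of which $h_j'$ is constant or bi-Lipschitz. Let $G\subset\mathbf R^m$ be finite. Then there is a constant $C=C(h,G)$ with the following property. If

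$$\mathbf z_{k+1}=\mathbf z_k+\sum_{\mathbf g\in G}u_{k\mathbf g}\,\mathbf g,\qquad 0\le k<N,$$

where $u_{k\mathbf g}\ge0$, and $u_{k\mathbf g}=0$ unless $\nabla h(\mathbf z_k)^T\mathbf g>0$, then

$$\sum_{k<N}\sum_{\mathbf g\in G}u_{k\mathbf g}\le C\{1+h(\mathbf z_N)-h(\mathbf z_0)\}.$$

The lemma places no lower bound on the slopes and no restriction on the step sizes. It is related to the finite length of relaxed projections onto finitely many subspaces, taken in arbitrary order (Güntürk and Thao 2019). The idea of inducting on the set of directions comes from that literature.

**Theorem 2.** (Stationarity without regularity) Assume (C2). Consider algorithm (4) with any finite $\mathcal D$, any data, any initial value, any update order and any number of updates per iteration.

1. The length is at most $C\{1+Q(\boldsymbol\beta^{(0)})\}$, where $C$ depends only on $\mathbf X$, $\tau$, $p_\lambda$ and $\mathcal D$. Hence the iterates converge to a point $\boldsymbol\beta^*$.
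2. If every edge direction is used in infinitely many iterations, then $\boldsymbol\beta^*$ is a stationary point of $Q$.
3. If the data are nondegenerate and infinitely many iterations contain a sorted sweep, then $\boldsymbol\beta^*$ is a stationary point of $Q$, and $\boldsymbol\beta^{(k)}=\boldsymbol\beta^*$ for all large $k$.

The condition in part 2 holds almost surely if each QICD iteration includes one update along an edge direction drawn uniformly and independently. In part 3 the sorted sweeps may be arbitrarily rare, and all other updates may be ordinary QICD updates.

Finite termination is classical when each linearized problem is solved to a vertex by linear programming (Mangasarian 1996). Part 3 obtains it from univariate updates, without a linear programming solver and without keeping the iterates on vertices.

## 5. AN EXAMPLE

Let $n=5$, $p=3$, $\tau=1/2$ and $\theta_0>\theta_1>0$, and take

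$$\mathbf X=\begin{pmatrix}1&2&-2&0\\1&3&3&-3\\1&4&0&-4\\1&0&0&0\\1&0&0&0\end{pmatrix},\qquad \mathbf Y=\begin{pmatrix}2\theta_0\\3\theta_1\\0\\0\\0\end{pmatrix}.\tag{6}$$

Use any penalty satisfying (C1) with $p'_\lambda(0)<1/15$, for instance SCAD or MCP with $\lambda<1/15$. Run QICD by sweeps from $\mathbf 0$, grouping the sweeps into iterations in any way. Let $\mathrm{err}_m$ be the $L_1$ distance to the limit after $m$ sweeps. No ties occur, and each sweep performs one subtraction of Euclid's algorithm on $(\theta_0,\theta_1)$. Backman and Huynh (2018) earlier realized Euclid's algorithm inside the Ford–Fulkerson method.

**Theorem 3.** (Sharpness) The following statements hold for the data (6).

1. If $\theta_0/\theta_1$ is irrational, the limit is a global minimizer of $Q$ and the length equals the bound (5). If $\theta_0/\theta_1$ is rational, the limit is not stationary.
2. If $(\theta_0,\theta_1)=(1,\varepsilon)$, where $1/\varepsilon\ge2$ is an integer, then $B<4$ and the stopping rule of Corollary 1 needs more than $1/\varepsilon$ sweeps.
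3. For every positive sequence $\varepsilon_m\to0$, there are $\theta_0,\theta_1$ with irrational ratio such that $\limsup_m\mathrm{err}_m/\varepsilon_m=\infty$.
4. For almost every $(\theta_0,\theta_1)$, we have $\mathrm{err}_m^{1/m}\to1$, so the convergence is not linear.

In particular, for SCAD or MCP on this design, the regularity condition holds at the limit exactly when $Y_1/Y_2$ is irrational.

## 6. DISCUSSIONS

Convergence and stationarity are separate matters for QICD. Convergence follows from piecewise linearity of the loss and concavity of the penalty. Stationarity can fail, and for SCAD and MCP it is restored by enlarging the set of directions.

The results have quantitative limits. For continuous covariates, $\gamma$ can be exponentially small in $n$. The constant in Theorem 2 is not explicit, and we do not bound the number of iterations in its third part. Its second part covers degenerate data, but may involve exponentially many directions. All statements assume exact arithmetic, and we have not studied the numerical performance of sorted sweeps.

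## APPENDIX A: NOTATION AND KNOWN RESULTS

We follow the terminology of Tseng (2001). Write $f'(\mathbf z;\mathbf d)$ for the one-sided directional derivative. A point $\mathbf z$ is *stationary* if $f'(\mathbf z;\mathbf d)\ge0$ for all $\mathbf d$. It is a *coordinate-wise minimum point* if it minimizes $f$ on each line through it parallel to an axis. The function $f$ is *regular* at $\mathbf z$ if the inequalities $f'(\mathbf z;\pm\mathbf e_j)\ge0$, for all $j$, imply that $\mathbf z$ is stationary. The norm $\|\cdot\|$ is Euclidean.

**Proposition A.1.** (Nesterov 2004, Theorem 2.1.5) If $h$ is convex on $\mathbf R^m$ and $\nabla h$ is $\Lambda$-Lipschitz, then

$$\frac{\|\nabla h(\mathbf y)-\nabla h(\mathbf z)\|^2}{2\Lambda}\le h(\mathbf y)-h(\mathbf z)-\nabla h(\mathbf z)^T(\mathbf y-\mathbf z)\le\frac\Lambda2\|\mathbf y-\mathbf z\|^2.$$

**Proposition A.2.** (Hoffman 1952) For a feasible finite system of linear equations and inequalities, there is a constant $C$ such that the distance from any point to the solution set is at most $C$ times the largest constraint violation at that point.

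**Proposition A.3.** (Khinchin; see Einsiedler and Ward 2011, Chapter 3) For almost every real number greater than one, the partial quotients $q_1,q_2,\ldots$ of its continued fraction satisfy $i^{-1}\sum_{l\le i}q_l\to\infty$, while $i^{-1}\sum_{l\le i}\log q_l$ has a finite limit.

## APPENDIX B: PROOFS

**Proof of Lemma 1.** Fix $0\le j\le p$ and $w\ge0$. If $w\in S_j$, put $R_j(w)=w$. Otherwise $w$ lies in a component $(s,s')$ of $\mathbf R\setminus S_j$, where $s$ is finite and $s'$ may be $\infty$. Let $R_j(w)$ be the point of $[s+\gamma/2,\,s'-\gamma/2]$ nearest to $w$. If $s<0$, the symmetry of $S_j$ gives $s'=-s$. Thus $R_j\ge0$ and $R_j(0)=0$.

The map $R_j$ is nondecreasing and moves points by at most $\gamma/2$. For every $s\in S_j$, the numbers $w-s$ and $R_j(w)-s$ have the same sign, and the second is either zero or at least $\gamma/2$ in absolute value.

Set $w_0=\tilde w_0=0$. On a line parallel to $\mathbf e_j$, away from finitely many kinks, the slopes of $F_{\mathbf w}$ and $F_{\tilde{\mathbf w}}$ are $\sigma(w_j-s)$ and $\sigma(\tilde w_j-s)$, with a common $\sigma=\pm1$ and $s\in S_j$. These slopes have the same sign everywhere, so the two convex functions have the same minimizers. Outside $\mathcal I$, the second slope is at least $\gamma/2$ in absolute value. Integrating gives the inequality. □

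**Proof of Theorem 1.** Define

$$\tilde p_j(t)=\int_0^tR_j(p'_\lambda(u))\,du,\qquad \tilde Q(\boldsymbol\beta)=L(\boldsymbol\beta)+\sum_{j=1}^p\tilde p_j(|\beta_j|).$$

Then $\tilde Q\ge0$. Since $\tilde p_j(t)\le p_\lambda(t)+\gamma t/2$, we also have $\tilde Q(\boldsymbol\beta^{(0)})\le\gamma B/2$. The integrand is nonincreasing, so

$$\tilde p_j(t)-\tilde p_j(t_0)\le R_j(p'_\lambda(t_0))(t-t_0)\qquad(t,t_0\ge0).$$

Together with Lemma 1, this gives

$$\tilde Q(\boldsymbol\beta^{(k)})-\tilde Q(\boldsymbol\beta^{(k+1)})\ge F_{\tilde{\mathbf w}^{(k)}}(\boldsymbol\beta^{(k)})-F_{\tilde{\mathbf w}^{(k)}}(\boldsymbol\beta^{(k+1)})\ge\frac\gamma2\sum\operatorname{dist}(\boldsymbol\beta,\mathcal I).$$

The sum runs over the updates of iteration $k$, where $\boldsymbol\beta$ is the point before the update and $\mathcal I$ is the set of minimizers on its line. Summing over $k$ yields, under either tie rule,

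$$\sum_{\text{all updates}}\operatorname{dist}(\boldsymbol\beta,\mathcal I)\le B.\tag{B.1}$$

*Part 1.* Under the default rule each update has length $\operatorname{dist}(\boldsymbol\beta,\mathcal I)$, so (B.1) is the claim.

*Part 2.* Fix $j$. For infinitely many $k$, iteration $k$ visits a point $\boldsymbol\alpha_k$ such that $F_{\mathbf w^{(k)}}(\boldsymbol\alpha_k)\le F_{\mathbf w^{(k)}}(\boldsymbol\alpha_k+t\mathbf e_j)$ for all $t$. Finite length gives $\boldsymbol\alpha_k\to\boldsymbol\beta^*$, and continuity of $p'_\lambda$ gives $\mathbf w^{(k)}\to\mathbf w(\boldsymbol\beta^*)$. Passing to the limit proves coordinate-wise minimality. At such a point, regularity is equivalent to stationarity for $F_{\mathbf w(\boldsymbol\beta^*)}$, and (3) applies.

*Part 3.* Each $\mathcal I$ is bounded, because no column of $\mathbf X$ is zero. An update that increases a coordinate stops at the nearest point of $\mathcal I$. By (B.1), all increases add up to at most $B$. If there is a cluster point, then $\sum_j\beta_j^{(k)}$ is bounded below along a subsequence, so the decreases also have a finite sum. The length is therefore finite, and the argument for part 2 applies unchanged. □

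**Proof of Corollary 1.** At most $B/\varepsilon$ sweeps are not the last of their iteration, and there are at most $B/\varepsilon+1$ iterations. In the integer case $S_j\subset(nb)^{-1}\mathbf Z$, so $\gamma\ge1/(nb)$. □

**Proof of Lemma 2.** A zero vector is never used, so after rescaling we may assume that $G$ is a nonempty set of unit vectors. Choose positive $M$ and $\Lambda$ such that $\|\nabla h\|\le M$ and $\nabla h$ is $\Lambda$-Lipschitz. Below, $c$ and $C$ denote positive constants that depend only on $h$ and $G$. Call one of the given intervals *flat* if $h_j'$ is constant on it, and *curved* otherwise. Curved intervals are compact, because $h_j'$ is bounded.

For $H\subseteq G$, an *$H$-step* at $\mathbf z$ is a combination $\boldsymbol\Delta=\sum_{\mathbf g\in H}u_{\mathbf g}\mathbf g$ in which $u_{\mathbf g}\ge0$, and $u_{\mathbf g}=0$ unless $\nabla h(\mathbf z)^T\mathbf g>0$. Its *size* is $U=\sum u_{\mathbf g}$. Its *gain* is

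$$\Gamma=h(\mathbf z+\boldsymbol\Delta)-h(\mathbf z)\ge\sum_{\mathbf g} u_{\mathbf g}\nabla h(\mathbf z)^T\mathbf g\ge0.$$

An *$H$-path* is a sequence $\mathbf z_{k+1}=\mathbf z_k+\boldsymbol\Delta_k+\boldsymbol\zeta_k$, $0\le k<N$. Here $\boldsymbol\Delta_k$ is an $H$-step at $\mathbf z_k$, with size $U_k$ and gain $\Gamma_k$, and $\boldsymbol\zeta_k$ is an arbitrary perturbation. Put $r_H(\mathbf z)=\max_{\mathbf g\in H}|\nabla h(\mathbf z)^T\mathbf g|$, with $r_\emptyset=0$. We prove the following statement by induction on $|H|$.

> **P(H).** There are $\delta_H,C_H>0$ such that every $H$-path with $\varrho:=r_H(\mathbf z_N)+\sum_k\|\boldsymbol\zeta_k\|\le\delta_H$ satisfies $\sum_kU_k\le C_H\varrho$.

The statement P($\emptyset$) is trivial.

*Step 1: a single step.* Let $\mathbf v=\nabla h(\mathbf z)$ and $\mathbf v^+=\nabla h(\mathbf z+\boldsymbol\Delta)$. We claim that

$$\|\mathbf v^+-\mathbf v\|\le\sqrt{2\Lambda\Gamma},\qquad U\le C(\Gamma+\sqrt\Gamma).\tag{B.2}$$

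The first bound follows from Proposition A.1 and $\mathbf v^T\boldsymbol\Delta\ge0$.

For the second, let $T$ be the finite set of values that the $h_j'$ take on flat intervals. Classify vectors $\mathbf v$ by the signs (positive, zero or negative) of $\mathbf v^T\mathbf g$ for $\mathbf g\in G$, and of $v_j-t$ for all $j$ and $t\in T$. Fix one representative of each of the finitely many classes, and let $\bar{\mathbf v}$ represent $\mathbf v$. Every direction used in the step has $\bar{\mathbf v}^T\mathbf g\ge c$, so $\bar{\mathbf v}^T\boldsymbol\Delta\ge cU$.

Suppose that $\Delta_j>0$ and $s\in[z_j,z_j+\Delta_j]$. If $s$ lies in a flat interval, then $h'_j(s)\in T$ and $h_j'(s)\ge v_j$, so $h_j'(s)\ge\bar v_j$. The remaining points $s$ have total measure at most $C|v_j^+-v_j|$ by the bi-Lipschitz condition, and $\bar v_j-h_j'(s)\le C$ there. Integrating gives

$$\bar v_j\Delta_j\le h_j(z_j+\Delta_j)-h_j(z_j)+C|v_j^+-v_j|.$$

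The case $\Delta_j<0$ is symmetric. Summing over $j$ proves (B.2).

*Step 2: a gauge.* We first show that there is $\delta>0$ with the following property. If $r_H(\mathbf z)\le\delta$, then some $\mathbf z^*$ satisfies $r_H(\mathbf z^*)=0$ and $\|\mathbf z-\mathbf z^*\|\le Cr_H(\mathbf z)$.

The space is covered by finitely many products $\Pi$ of flat and curved intervals, and each image $\nabla h(\Pi)$ is a compact box. If this box misses $H^\perp$, then $r_H$ has a positive lower bound on $\Pi$. Take $\delta$ below all such bounds. If the box meets $H^\perp$ and $\mathbf z\in\Pi$, Proposition A.2 gives $\mathbf v^*\in\nabla h(\Pi)\cap H^\perp$ within $Cr_H(\mathbf z)$ of $\nabla h(\mathbf z)$. To obtain $\mathbf z^*$, keep the flat coordinates of $\mathbf z$ and solve $h_j'(z_j^*)=v_j^*$ in the curved intervals.

Whenever $r_H$ has a zero, define

$$D_{\mathbf z^*}(\mathbf z)=h(\mathbf z)-h(\mathbf z^*)-\nabla h(\mathbf z^*)^T(\mathbf z-\mathbf z^*),\qquad \Phi(\mathbf z)=\inf_{\mathbf z^*:\,r_H(\mathbf z^*)=0}\sqrt{D_{\mathbf z^*}(\mathbf z)}.$$

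By Proposition A.1, $\|\nabla D_{\mathbf z^*}\|^2\le2\Lambda D_{\mathbf z^*}$. Hence each $\sqrt{D_{\mathbf z^*}}$ is Lipschitz with constant $\kappa=\sqrt{\Lambda/2}$, and so is $\Phi$. Since $\nabla h(\mathbf z^*)\perp H$, every $H$-step satisfies

$$\Phi(\mathbf z+\boldsymbol\Delta)^2-\Phi(\mathbf z)^2=\Gamma.\tag{B.3}$$

The two inequalities of Proposition A.1, together with the property of $\delta$, give

$$r_H\le C\Phi\ \text{ everywhere},\qquad \Phi\le Cr_H\ \text{ wherever } r_H\le\delta\text{ or }\Phi\le1.\tag{B.4}$$

For the last case, note that $r_H>\delta$ and $\Phi\le1$ imply $\Phi\le r_H/\delta$.

*Step 3: cutting a path into blocks.* Let $H\ne\emptyset$, and assume P($H'$) for all $H'\subsetneq H$, with common constants $\delta'$ and $C'$. For a block of indices $s\le k<t$ of an $H$-path, write $U$, $\Gamma$ and $E$ for the sums of $U_k$, $\Gamma_k$ and $\|\boldsymbol\zeta_k\|$ over the block. We claim that for each $1\le t\le N$, with $r=r_H(\mathbf z_t)$, one of the following holds.

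- **(a)** $\sum_{k<t}U_k\le Cr$.
- **(b)** For some $s<t$, the block $s\le k<t$ satisfies $r\le C(\sqrt\Gamma+E)$ and $U\le C(\Gamma+\sqrt\Gamma+E)$.

If $r=0$, then (b) holds with $s=t-1$ by (B.2). Suppose that $r>0$. Write $\mathbf v_k=\nabla h(\mathbf z_k)$, and fix

$$K=\max\{2,\ 2M/\delta',\ 4\Lambda(2C'+1)\}.$$

At most $|H|-1$ of the numbers $|\mathbf v_t^T\mathbf g|$, $\mathbf g\in H$, are smaller than $r$. So one of the $|H|$ disjoint intervals $(rK^{-i-1},rK^{-i})$, $0\le i<|H|$, contains none of these numbers. Call it $(\eta,\omega)$. Then $\omega=K\eta$ and $cr\le\eta<\omega\le r\le M$.

Let $H'=\{\mathbf g\in H:|\mathbf v_t^T\mathbf g|\le\eta\}$. This is a proper subset of $H$, and $|\mathbf v_t^T\mathbf g|\ge\omega$ for $\mathbf g\in H\setminus H'$. Let $U_k''$ be the part of $U_k$ contributed by $H\setminus H'$. Let $s'$ be the least index in $\{0,\ldots,t\}$ such that

$$\sum_{s'\le k<t}(U_k''+\|\boldsymbol\zeta_k\|)\le\eta.$$

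Regard the moves along $H\setminus H'$ as perturbations. Then $\mathbf z_{s'},\ldots,\mathbf z_t$ is an $H'$-path with $\varrho\le2\eta\le2M/K\le\delta'$. By P($H'$),

$$\sum_{s'\le k<t}(U_k+\|\boldsymbol\zeta_k\|)\le(2C'+1)\eta,\qquad\text{and hence}\qquad\|\mathbf v_k-\mathbf v_t\|\le\omega/4\quad(s'\le k\le t).\tag{B.5}$$

If $s'=0$, this gives (a). Otherwise put $s=s'-1$, and consider two cases.

First suppose that $\|\mathbf v_s-\mathbf v_t\|\le\omega/2$. A direction $\mathbf g\in H\setminus H'$ used at a time $k$ of the block has $\mathbf v_k^T\mathbf g>0$ and $|\mathbf v_k^T\mathbf g|\ge\omega/2$. Thus $\Gamma_k\ge\omega U_k''/2$. Minimality of $s'$ gives $\eta<2\Gamma/\omega+E$. Hence $r^2\le C(\Gamma+Er)$, and so $r\le C(\sqrt\Gamma+E)$.

Next suppose that $\|\mathbf v_s-\mathbf v_t\|>\omega/2$. By (B.5) and (B.2),

$$\omega/4\le\|\mathbf v_{s+1}-\mathbf v_s\|\le\sqrt{2\Lambda\Gamma_s}+\Lambda\|\boldsymbol\zeta_s\|,$$

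and again $r\le C(\sqrt\Gamma+E)$.

In both cases, (B.5) and (B.2) give $U\le Cr+U_s\le C(\Gamma+\sqrt\Gamma+E)$. This proves (b).

*Step 4: the induction.* Take an $H$-path with $\varrho\le\delta_H$, where $\delta_H\le\delta$ is chosen below. By Step 2, $\Phi$ is defined and $\Phi(\mathbf z_N)\le C\varrho$. Put $\phi_k=\Phi(\mathbf z_k+\boldsymbol\Delta_k)-\Phi(\mathbf z_k)$, which is nonnegative by (B.3). Since $\Phi(\mathbf z_{k+1})\ge\Phi(\mathbf z_k)+\phi_k-\kappa\|\boldsymbol\zeta_k\|$, we have $\sum_k\phi_k\le C\varrho$ and

$$\Phi(\mathbf z_k)\le\Phi(\mathbf z_k+\boldsymbol\Delta_k)\le\Phi(\mathbf z_t)+\kappa\sum_{k\le i<t}\|\boldsymbol\zeta_i\|\qquad(k<t\le N).\tag{B.6}$$

Taking $t=N$ shows that all these values of $\Phi$ are at most $C\varrho$. Choose $\delta_H$ so that they are at most 1.

Starting from $t=N$, remove blocks of type (b) one after another, until nothing remains or (a) applies. Consider one removed block, and let $\phi$ be the sum of its $\phi_k$. Using (B.3), (B.6), (B.4) and (b) in turn,

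$$\Gamma=\sum_{s\le k<t}\phi_k\{\Phi(\mathbf z_k)+\Phi(\mathbf z_k+\boldsymbol\Delta_k)\}\le2\phi\{\Phi(\mathbf z_t)+\kappa E\}\le C\phi(\sqrt\Gamma+E).$$

It follows that $\sqrt\Gamma\le C(\phi+E)$. Also $\Gamma\le2\phi$, since $\Phi\le1$. Therefore $U\le C(\phi+E)$, and the removed blocks have total size at most $C\varrho$. A remainder of type (a) has size at most $Cr_H(\mathbf z_t)\le C\Phi(\mathbf z_t)\le C\varrho$. This proves P($H$).

*Step 5: conclusion.* The sequence in the lemma is a $G$-path without perturbations. Starting from $t=N$, remove blocks of type (b) until $t=0$, or (a) applies, or $r_G(\mathbf z_t)\le\delta_G$. The remainder has size at most $C$, either by (a) and $r\le M$, or by P($G$). Each removed block satisfies $\delta_G<r\le C\sqrt\Gamma$. Hence $\sqrt\Gamma\le C\Gamma$, and so $U\le C\Gamma$. The gains are nonnegative and sum to $h(\mathbf z_N)-h(\mathbf z_0)$, which completes the proof. □

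**Proof of Theorem 2.**

*Part 1.* Extend $p_\lambda$ by $p_\lambda(t)=p_\lambda'(0)t$ for $t<0$, and put

$$\mathbf z(\boldsymbol\beta)=(L(\boldsymbol\beta),|\beta_1|,\ldots,|\beta_p|),\qquad h(\mathbf z)=-z_0-\sum_{j=1}^pp_\lambda(z_j).$$

By (C2), $h$ meets the conditions of Lemma 2. Moreover,

$$h(\mathbf z(\boldsymbol\beta))=-Q(\boldsymbol\beta),\qquad \nabla h(\mathbf z(\boldsymbol\beta^{(k)}))^T\mathbf z(\boldsymbol\beta)=-F_{\mathbf w^{(k)}}(\boldsymbol\beta).$$

When $\boldsymbol\beta$ moves with velocity $\mathbf d\in\pm\mathcal D$, the point $\mathbf z(\boldsymbol\beta)$ moves piecewise linearly, with velocities of the form

$$\Big(-n^{-1}\sum_i\mathbf x_i^T\mathbf d\,(\tau-\delta_i),\ \pm d_1,\ldots,\pm d_p\Big),\qquad\boldsymbol\delta\in\{0,1\}^n.$$

Let $G$ be the finite set of all such vectors. It does not depend on $\mathbf Y$.

Let $u_{k\mathbf g}$ be the total time spent with velocity $\mathbf g$ during iteration $k$. It is finite by Section 3.2, and $\mathbf z(\boldsymbol\beta^{(k+1)})=\mathbf z(\boldsymbol\beta^{(k)})+\sum_{\mathbf g}u_{k\mathbf g}\mathbf g$. Since $F_{\mathbf w^{(k)}}$ decreases strictly throughout each move, $u_{k\mathbf g}>0$ implies $\nabla h(\mathbf z(\boldsymbol\beta^{(k)}))^T\mathbf g>0$. Lemma 2 and $Q\ge0$ now give

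$$\sum_{k,\mathbf g}u_{k\mathbf g}\le C\{1+Q(\boldsymbol\beta^{(0)})\}.$$

The length is at most $\max_{\mathbf d\in\mathcal D}\|\mathbf d\|_1$ times this sum.

*Part 2.* Write $\mathbf w^*=\mathbf w(\boldsymbol\beta^*)$. The limiting argument in part 2 of Theorem 1 shows that $\boldsymbol\beta^*$ minimizes $F_{\mathbf w^*}$ on the line through it in each edge direction.

The function $\mathbf d\mapsto F'_{\mathbf w^*}(\boldsymbol\beta^*;\mathbf d)$ is linear on each cone $\{\mathbf d:\sigma_i\mathbf a_i^T\mathbf d\ge0\text{ for all }i\}$, where $\sigma_i=\pm1$. These cones cover the space. They are pointed because the $\mathbf a_i$ span it, so they are generated by their extreme rays. An extreme ray is orthogonal to $p$ independent vectors $\mathbf a_i$, and is thus parallel to an edge direction. Hence $F'_{\mathbf w^*}(\boldsymbol\beta^*;\mathbf d)\ge0$ for all $\mathbf d$, and (3) applies.

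*Part 3.* Let $A=\{i:\ell_i(\boldsymbol\beta^*)=0\}$. Choose an open ball $\mathcal N$ around $\boldsymbol\beta^*$ on which every form outside $A$ is nonzero and exceeds every form in $A$ in absolute value. By part 1, all of iteration $k$ takes place in $\mathcal N$ once $k$ is large.

Consider such an iteration that contains a sorted sweep, and let $J$ index the kept forms. The forms in $A$ come first in the sorted list, and their gradients are independent by nondegeneracy. So $A\subseteq J$.

Use the coordinates $y_i=\ell_i(\boldsymbol\beta)-\ell_i(\boldsymbol\beta^*)$, $i\in J$. The terms of $F_{\mathbf w}$ that correspond to forms outside $A$ are affine on $\mathcal N$. Therefore, on $\mathcal N$,

$$F_{\mathbf w}(\boldsymbol\beta)-F_{\mathbf w}(\boldsymbol\beta^*)=\sum_{i\in J}\big\{c_i^+(\mathbf w)\max(y_i,0)+c_i^-(\mathbf w)\max(-y_i,0)\big\},\tag{B.7}$$

where each summand is convex and, for fixed $J$, the $c_i^\pm$ are affine in $\mathbf w$.

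The update of $y_i$ ends inside $\mathcal N$. It therefore ends at a local, and hence global, minimizer of the $i$th summand. By positive homogeneity, the minimum value is zero. The rest of the sweep leaves $y_i$ unchanged. At the end of the sweep we thus have, for all $i\in J$,

$$c_i^\pm(\mathbf w^{(k)})\ge0,\qquad c_i^+(\mathbf w^{(k)})=0\ \text{ if }y_i>0,\qquad c_i^-(\mathbf w^{(k)})=0\ \text{ if }y_i<0.\tag{B.8}$$

By (B.7), this point minimizes $F_{\mathbf w^{(k)}}$ locally, and hence globally. No later update of the iteration moves it, so it equals $\boldsymbol\beta^{(k+1)}$.

Pass to a subsequence of such $k$ along which $J$ and the signs of the final $y_i$ are fixed. Since $\mathbf w^{(k)}\to\mathbf w^*$, the relations (B.8) also hold with $\mathbf w^*$ in place of $\mathbf w^{(k)}$. By (B.7), $\boldsymbol\beta^*$ minimizes $F_{\mathbf w^*}$, so it is stationary by (3).

The same relations give $F_{\mathbf w^*}(\boldsymbol\beta^{(k+1)})=F_{\mathbf w^*}(\boldsymbol\beta^*)$ for each $k$ in the subsequence. Applying (2) with $\boldsymbol\alpha=\boldsymbol\beta^*$ yields $Q(\boldsymbol\beta^{(k+1)})\le Q(\boldsymbol\beta^*)$. On the other hand, (2) shows that the values $Q(\boldsymbol\beta^{(k)})$ are nonincreasing, and that they fall strictly in any iteration containing a nonzero move. Their limit is $Q(\boldsymbol\beta^*)$. Hence no move occurs after iteration $k$. □

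**Proof of Theorem 3.** Put

$$\xi_1=\theta_0-\beta_1+\beta_2,\qquad \xi_2=\theta_1-\beta_1-\beta_2+\beta_3,\qquad \xi_3=\beta_1-\beta_3.$$

Then

$$10L=|2\xi_1-\beta_0|+|3\xi_2-\beta_0|+|4\xi_3+\beta_0|+2|\beta_0|.$$

Each $S_j$ consists of odd multiples of $1/10$ and contains $\pm1/10$. Thus $\gamma=1/5$ and $B=2\theta_0+3\theta_1$. All weights are below $1/10$, so they do not change the sign of any slope. Every update therefore moves to the unique minimizer of $L$ on its line.

Suppose that a sweep starts with $\beta_0=0$ and $\boldsymbol\xi=(x,y,0)$, where $x,y\ge0$. Let $\mu=\min(x,y)$.

- Three of the five residuals vanish, so $\beta_0$ stays at zero.
- The increment $t$ of $\beta_1$ minimizes $2|x-t|+3|y-t|+4|t|$. So $t=\mu$, and $\boldsymbol\xi$ becomes $(x-\mu,y-\mu,\mu)$.
- The increment of $\beta_2$ minimizes $2|x-\mu+t|+3|y-\mu-t|$. So $t=y-\mu$, and $\boldsymbol\xi$ becomes $(|x-y|,0,\mu)$.
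- The increment of $\beta_3$ minimizes $3|t|+4|\mu-t|$. So $t=\mu$, and $\boldsymbol\xi$ becomes $(|x-y|,\mu,0)$.

A sweep thus maps $(x,y)$ to $(|x-y|,\min(x,y))$, and no coefficient ever decreases.

If the ratio is irrational, write $\theta_{i-1}=q_i\theta_i+\theta_{i+1}$ with integer $q_i$ and $0<\theta_{i+1}<\theta_i$. The $q_i$ are the partial quotients of $\theta_0/\theta_1$. Let $M_i=q_1+\cdots+q_i$. After $M_i+l$ sweeps, where $0\le l\le q_{i+1}$,

$$\{\xi_1,\xi_2\}=\{\theta_i-l\theta_{i+1},\ \theta_{i+1}\}.\tag{B.9}$$

We also have $\theta_{i+1}<\theta_{i-1}/2$ and

$$\theta_i\ge\theta_0\prod_{l\le i}(q_l+1)^{-1}.\tag{B.10}$$

*Part 1.* In the irrational case $\boldsymbol\xi\to\mathbf 0$, so $\boldsymbol\beta^*=(0,\theta_0+\theta_1,\theta_1,\theta_0+\theta_1)^T$ and $L(\boldsymbol\beta^*)=0$. Since no coefficient decreases, the length is $\|\boldsymbol\beta^*\|_1=B$. For any $\boldsymbol\beta$,

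$$(\beta_j^*-\beta_j)_{j=1}^3=(\xi_1+\xi_2+\xi_3,\ \xi_2+\xi_3,\ \xi_1+\xi_2+2\xi_3).$$

This shows that $\mathrm{err}_m=2\xi_1+3\xi_2$ after each sweep. It also shows that

$$\sum_{j=1}^3|\beta_j-\beta_j^*|\le2|\xi_1|+3|\xi_2|+4|\xi_3|\le15L(\boldsymbol\beta).$$

Hence $Q(\boldsymbol\beta)-Q(\boldsymbol\beta^*)\ge\{1-15p'_\lambda(0)\}L(\boldsymbol\beta)\ge0$.

In the rational case, Euclid's algorithm reaches a fixed point $\boldsymbol\xi=(g,0,0)$ with $g>0$. The direction $\mathbf d=(0,1,0,1)^T$ lowers $\xi_1$ at unit rate and leaves $\xi_2$ and $\xi_3$ unchanged. Thus $Q'(\boldsymbol\beta^*;\mathbf d)\le-1/5+2p'_\lambda(0)<0$.

*Part 2.* Here $B=2+3\varepsilon<4$. Each of the first $1/\varepsilon$ sweeps raises both $\beta_1$ and $\beta_3$ by $\varepsilon$.

*Part 3.* Take $\theta_0=1$ and $q_1=1$. Given $q_1,\ldots,q_i$, choose an even $q_{i+1}$ so large that $m_i=M_i+q_{i+1}/2$ satisfies $i\varepsilon_{m_i}\le\prod_{l\le i}(q_l+1)^{-1}$. These partial quotients define an irrational ratio. By (B.9) and (B.10), $\mathrm{err}_{m_i}\ge\theta_i\ge i\varepsilon_{m_i}$.

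*Part 4.* For $M_i\le m<M_{i+1}$, (B.9) gives $2\theta_{i+1}\le\mathrm{err}_m\le B$. By (B.10) and Proposition A.3, for almost every ratio we have $|\log\mathrm{err}_m|=O(i)$, while $m/i\ge M_i/i\to\infty$. Hence $m^{-1}\log\mathrm{err}_m\to0$. □
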